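\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\zz}{\mathfrak{z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\DeclareMathOperator{\diag}{diag}
\def\Re{{\rm Re}\,}\def\Im{{\rm Im}\,}

\title{Universality for Every $\beta>0$ in the One-Cut\\ Generalised Mar\v cenko--Pastur Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The eigenvalue law of a Gaussian Wishart matrix with weights of either sign extends to every $\beta>0$, and so does that of a macroscopic corner of a randomly rotated matrix. These laws are in general not Coulomb gases. We assume bounded parameters and an explicit inequality which ensures that the density has one regular cut. We prove that, after a deterministic change of variable, the whole spectrum and the Gaussian $\beta$-ensemble are mutually contiguous, with a likelihood ratio that is asymptotically a function of linear statistics. The local limits are then $\mathrm{Sine}_\beta$ at every bulk energy and $\mathrm{Airy}_\beta$ at both edges. This covers the cross-correlation matrices of Bouchaud and Potters, with Gaussian entries, for $q<\frac14[(1+c)^{2/3}+(1-c)^{2/3}]^3$. The proof shows that taking corners dissipates a relative Fisher information.
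\end{abstract}

For Gaussian data, much more is known about a white Wishart matrix than its Mar\v cenko--Pastur density. Its $N$ eigenvalues form a Coulomb gas, with joint density proportional to
\begin{equation}\label{gas}
\mathcal V(\lambda)^\beta\prod_i e^{-\kappa N V(\lambda_i)},\qquad \mathcal V(\lambda)=\prod_{i<j}|\lambda_i-\lambda_j|,\qquad \kappa=\beta/2,
\end{equation}
where $\beta=1,2,4$ for real, complex and quaternion entries. The formula makes sense for all $\beta>0$. For $V(\lambda)=\lambda^2/2$ it defines the Gaussian $\beta$-ensemble $\mathbb G_N$, whose local limits are $\mathrm{Sine}_\beta$ in the bulk \cite{VV} and $\mathrm{Airy}_\beta$ at the edge \cite{RRV}. The same limits hold for general regular potentials \cite{BEY,Sh,BFG}.

Bouchaud and Potters \cite{BP} enlarged the Wishart family to $\mathbf F=(\mathbf X\mathbf Y^*+\mathbf Y\mathbf X^*)/2T$. Here $\mathbf X,\mathbf Y$ are $N\times T$, corresponding entries have unit variance and correlation $c$, and $q=N/T$. They found a cubic equation for the Stieltjes transform $G$. They also remarked that the three values of $\beta$ belong to a single $\beta$-ensemble, with potential $V'=2\Re G$. However, the joint law is not of the form \eqref{gas}, even for Gaussian entries; for $\beta=2$ it is a biorthogonal ensemble \cite{KC}. We ask how this ensemble behaves for general $\beta$, and how far it is from a Coulomb gas.

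The extension to all $\beta$ rests on one operation \cite{FR}. Let $P(z)=\prod_{j\le n}(z-\lambda_j)$ have real roots, and let the $\gamma_j$ be independent Gamma variables of shape $\kappa$ and mean $1$. Replace $\lambda$ by the roots of $PQ$, where
\begin{equation}\label{step}
Q(z)=\sum_{j}\frac{\gamma_j}{z-\lambda_j}-N\alpha .
\end{equation}
For $\alpha=1/a$ these are the eigenvalues of $\diag(\lambda)+\frac aN\sqrt\gamma\sqrt\gamma^{\top}$, and we speak of an \emph{addition} of weight $a$. For $\alpha=0$ they are the $n-1$ eigenvalues of the compression of $\diag(\lambda)$ to $\sqrt\gamma^{\perp}$, and we speak of a \emph{corner}.

Our ensemble starts from deterministic points $\ell_1,\dots,\ell_{N_0}$. We make $M\ge0$ additions with non-zero weights $a_1,\dots,a_M$ and then take $N_0-N$ corners, with fresh Gamma variables each time. The parameters may depend on $N$, subject to
\begin{equation}\label{bounds}
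(1+\tau)N\le N_0\le N/\tau,\qquad M\le N/\tau,\qquad |\ell_j|,\ |a_t|\le 1/\tau
\end{equation}
for a fixed $\tau\in(0,1)$. For $\beta=1,2,4$ the result is the spectrum of the $N\times N$ corner of $\mathbf U\diag(\ell)\mathbf U^*+N^{-1}\sum_t a_t\mathbf z_t\mathbf z_t^*$, with $\mathbf U$ Haar and $\mathbf z_t$ standard Gaussian. For $M=0$ it is a level of the $\beta$-corners process with top row $\ell$ \cite{GM,AN}. For $\ell=0$ it does not depend on $N_0\ge N$ and is the $\beta$-addition of Laguerre ensembles.\footnote{On the Bessel generating function, a corner sets one variable to zero and an addition multiplies by $\prod_i(1-at_i/\kappa N)^{-\kappa}$; see \cite{FR,GM,AN,KX}. The proof of the Theorem does not use this identification.} The Gaussian matrix $\mathbf F$ corresponds to $\ell=0$ and the weights $q(c\pm1)/2$, each repeated $T$ times.

Put $s_0=N_0/N$ and, for $1\le s\le s_0$,
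\begin{equation}\label{zmap}
g_0(\omega)=\frac1N\sum_j\frac1{\omega-\ell_j},\qquad
\zz_s(\omega)=\omega-\frac{s_0-s}{g_0(\omega)}+\frac1N\sum_t\frac{a_t}{1-a_tg_0(\omega)} .
\end{equation}
Let $I$ be the smallest interval containing the $\ell_j$ and the finite poles of $\zz_1$, which are real. Our one-cut condition is
\begin{equation}\label{onecut}
\Im\zz_1(u+i\tau)\le0\qquad\text{for all }u\in I .
\end{equation}
It is made explicit in the examples at the end. Under this condition, the relation $g(\zz_1(\omega))=g_0(\omega)$ for large $\omega$ defines the Stieltjes transform $g$ of a probability density $\rho$ on an interval $[E_-,E_+]$.

Let $\zeta$ be the increasing map carrying the semicircle law $\rho_{\rm sc}$ on $[-2,2]$ to $\rho$. We extend it to a smooth diffeomorphism of $\mathbb R$, analytic near $[-2,2]$. Let $\mathbb P_N$ be the law of the points $y_i=\zeta^{-1}(\lambda_i)$, listed in random order, and put
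\[
\cX_j=\sum_i y_i^j-N\int y^j\rho_{\rm sc}(y)\,dy,\qquad j\ge1 .
\]
Under $\mathbb G_N$ the sequence $\cX$ converges, in law and in moments, to a Gaussian law $\nu_0$ with non-degenerate finite-dimensional marginals \cite{Jo,DE}.

\begin{theorem}
Fix $\beta>0$ and assume \eqref{bounds} and \eqref{onecut}.

\emph{(a)} The laws $\mathbb P_N$ and $\mathbb G_N$ are mutually contiguous: for any events $A_N$, we have $\mathbb P_N(A_N)\to0$ if and only if $\mathbb G_N(A_N)\to0$.

\emph{(b)} Every subsequence has a further subsequence along which $\cX$ converges under $\mathbb P_N$ to a Gaussian law $L\nu_0$, with $L>0$ almost surely, and
\begin{equation}\label{TV}
\|\mathbb P_N-\Psi(\cX)\,\mathbb G_N\|\longrightarrow\int|L-\Psi|\,d\nu_0
\end{equation}
for every bounded continuous function $\Psi$ of finitely many coordinates. The norm is the total variation norm, and the right-hand side can be made arbitrarily small by the choice of $\Psi$.

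\emph{(c)} If $x_N\in[E_-,E_+]$ stays a fixed distance from the edges, the points $2\pi N\rho(x_N)(\lambda_i-x_N)$ converge to $\mathrm{Sine}_\beta$. The largest of the points $\pm N^{2/3}(\lambda_i-E_\pm)/\zeta'(\pm2)$ converge to $\mathrm{Airy}_\beta$ in finite-dimensional law.
\end{theorem}

For general $\beta$, the closest earlier result is that of Keating and Xu \cite{KX}, who obtained $\mathrm{Airy}_\beta$ at the upper edge for a class of $\beta$-additions of Gaussian and Laguerre ensembles. Global fluctuations of corners were studied in \cite{GH}. We know of no earlier bulk result for our models at general $\beta$, outside the Laguerre and Jacobi cases where \eqref{gas} is exact. For matrix models, see \cite{Met} on complex corners, \cite{FJ} on the edges for real signed weights, and \cite{CL} on the bulk of free sums. Descriptions of the whole spectrum were obtained by Figalli and Guionnet \cite{FG} for polynomials in GOE or GUE matrices that are close to linear.

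The idea of the proof is to write the joint density as $\mathcal V^\beta f$ and to show that $\partial_i\log f=-2\kappa N\Re g(\lambda_i)+O(1)$ in mean square. This is the sense in which the potential of \cite{BP} is the right one. That minors decrease Fisher information is known in free probability \cite{ST}. We need the rate of decrease, at finite $N$ and without a matrix model. The change of variable $\zeta$ comes from \cite{Sh,BFG}. Our two preliminary lemmas adapt the characteristics of \cite{HL} and the spherical integrals of \cite{GHu}.

Below, $N$ is large and constants $C$ depend only on $\beta$ and $\tau$. An event is \emph{overwhelming} if its complement has probability $O(N^{-D})$ for every $D$. We write $\|\cdot\|_r$ for the $L^r$ norm and $h[x,y]=(h(x)-h(y))/(x-y)$.

\medskip
We begin with the density. Both $-1/g_0$ and $a/(1-ag_0)$ send the upper half-plane to the lower one. Therefore
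\begin{equation}\label{nev}
\zz_s(\omega)=\frac s{s_0}\,\omega+\text{const}+\int_I\frac{\sigma_s(du)}{\omega-u},\qquad \sigma_s\ge\frac{s_0-s}{s_0-1}\,\sigma_1\ge0,
\end{equation}
where $I$, the constant and the mass of $\sigma_s$ are bounded by $C$. By \cite{Bi}, a function of this form maps the upper half of
\[
\Omega_s=\Big\{\omega:\int\frac{\sigma_s(du)}{|\omega-u|^2}<\frac s{s_0}\Big\}
\]
conformally onto the upper half-plane, and homeomorphically up to the boundary. So $g_s=g_0\circ\zz_s^{-1}$ is the Stieltjes transform of a measure of mass $s$.

Condition \eqref{onecut} says that $\int\sigma_1(du)/((u_0-u)^2+\tau^2)\ge1/s_0$ for $u_0\in I$. Since $I$ is bounded, there is $\epsilon\in(0,\tau)$ such that $\Omega_s$ stays at distance at least $1/C$ from $I$ for $1\le s\le1+\epsilon$. Thus $\partial\Omega_s$ is a closed curve around $I$ which meets the real axis at two points. On this curve
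\[
\Re\zz_s'(\omega)=2(\Im\omega)^2\int|\omega-u|^{-4}\sigma_s(du).
\]
Hence $\zz_s'$ vanishes only at the two real points, where $\zz_s''\neq0$.

Each half of the curve is mapped onto the same interval $J_s$. The two preimages $\omega_\pm(x)$ continue to complex $x$ near $J_s$, with square-root branching at the ends. Put $g_\pm=g_0(\omega_\pm)$; on $J_s$ these are the boundary values of $g_s$. Off $I$, the function $g_0$ has no zero, is real only on the real axis, and has non-zero derivative there. It follows that
\[
v_s=g_++g_-,\qquad p_s=g_+g_-
\]
are analytic in $(x,s)$ for $x$ near $J_s$, and that $p_s\ne0$. The density $\rho_s$ is the square root of the product of the distances to the ends of $J_s$, times a positive analytic function. In particular $\zeta$ is analytic near $[-2,2]$ with $\zeta'>0$, because near each edge both distribution functions are given by the $3/2$ power of an analytic function with a simple zero.

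All these statements are uniform in $N$, since the data in \eqref{zmap} and \eqref{nev} range over a compact family of analytic functions off $I$. After decreasing $\epsilon$, fix an interval $U$ that contains a neighbourhood of every $J_s$, and a contour $\mathcal C$ around $U$ within the domain of analyticity. Dropping the index $s$, we have
\begin{equation}\label{ids}
g^2-vg+p=0,\qquad \int\frac{v(y)\rho(y)}{z-y}\,dy=g(z)^2,\qquad \int v[x,y]\rho(y)\,dy=p(x),\qquad \partial_sv=-\frac{p'}p .
\end{equation}
The second identity follows by comparing jumps across $J_s$, and the third follows from the first two. For the last, $\partial_s\zz_s=1/g_0$ gives $\partial_sg_\pm=-g_\pm'/g_\pm$. On the real line we extend $v$ from $U$ to a smooth function of compact support.

We call \emph{level $n$} the configuration reached when $n$ points remain. We set $N_*=\lfloor(1+\epsilon)N\rfloor$ and $W(z)=\sum_i(z-\lambda_i)^{-1}$.

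\begin{lemma}\label{global}
Let $N\le n\le N_*$ and $s=n/N$. There is a fixed $k$ such that at level $n$, for every $r\ge2$,
\[
\|W(z)-Ng_s(z)\|_r\le C_r\eta^{-C},\qquad \Big\|\sum_i\varphi(\lambda_i)-N\int\varphi\rho_s\Big\|_r\le C_r\|\varphi\|_{C^k}.
\]
Here $z$ and the support of $\varphi$ lie in a fixed bounded set, $\Im z\ge\eta$ and $0<\eta\le1$. For test functions bounded in $C^k$, every joint limit in law of these centred sums is Gaussian.
\end{lemma}

\begin{proof}
We prove the first bound after any number of steps. The corresponding partial sum in \eqref{zmap} is again of the form \eqref{nev}. Let $z_0$ be the preimage of $z$ under it, and put
\[
\theta=g_0(z_0),\qquad h_m=\frac1{N(\theta-\alpha_m)},\qquad z_{m+1}=z_m-h_m,\qquad \eta_m=\Im z_m ,
\]
where $\alpha_m$ is the parameter of step $m$ in \eqref{step}. This path ends at $z$. We have $|z_0|\le C$, so $|\Im\theta|\ge\eta/C$ and $|h_m|\le C/(N\eta)$. Moreover $\eta_m-\eta_{m+1}=N|\Im\theta||h_m|^2$.

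Let $e_m=W_m(z_m)-N\theta$, so that $e_0=0$, and stop the process when $|e_m|>\sqrt N$. We have $W_{m+1}=W_m+Q'/Q$, and $|Q'/Q|\le1/\eta$ because $|Q'|\le|\Im Q|/\eta$. Put $\xi(z)=\sum_j(\gamma_j-1)/(z-\lambda_j)$. At $z_{m+1}$ write $h_mQ=1+y$. Then
\[
y=h_m\big(e_m+\xi+W_m(z_{m+1})-W_m(z_m)\big),\qquad Q'/Q=h_m(W_m'+\xi')(1-y)+y^2Q'/Q .
\]
The variables $\xi,\xi'$ are centred and have $L^r$ norm at most $C_r\sqrt N\eta^{-2}$, given the past. Before the stopping time, Taylor's formula therefore gives
\begin{equation}\label{rec}
e_{m+1}=\big(1-h_m^2W_m'(z_m)\big)e_m+\big(h_m\xi'-h_m^2W_m'\xi\big)+O_{L^r}(\eta^{-C}/N).
\end{equation}
The middle term is a martingale difference of size $\eta^{-C}N^{-1/2}$. Since $|W_m'(z_m)|\le(N|\Im\theta|+|e_m|)/\eta_m$, the coefficient of $e_m$ has modulus at most $\eta_m/\eta_{m+1}+O(\eta^{-C}N^{-3/2})$. The excess can be moved into the remainder.

For a martingale difference $\mathcal M$ one has $\|Y+\mathcal M\|_r^2\le\|Y\|_r^2+C_r\|\mathcal M\|_r^2$. So the stopped variables $Y_m=\eta_me_m$ satisfy
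\[
\|Y_{m+1}\|_r\le\big(\|Y_m\|_r^2+C_r\eta^{-C}/N\big)^{1/2}+C_r\eta^{-C}/N ,
\]
and $\|Y_m\|_r\le C_r\eta^{-C}$, with an exponent independent of $r$. If $\eta$ exceeds a small negative power of $N$, the process is not stopped, with overwhelming probability, and the first bound follows. For smaller $\eta$ it is trivial after increasing $C$. The second bound follows from the Helffer--Sj\"ostrand formula.

Now fix finitely many points $z$. By the first bound and Cauchy's formula, $W_m'/N$ and $W_m''/N$ are deterministic up to $O(1/N)$. So are the conditional covariances of $\xi/\sqrt N$ and $\xi'/\sqrt N$, which are divided differences of $W_m/(\kappa N)$. Up to $O(N^{-3/2})$, the remainder in \eqref{rec} is a linear combination of $h_m^2W_m''$, $h_m^3W_m'^2$, $h_m^2\xi\xi'$ and $h_m^3W_m'\xi^2$. It is thus a deterministic $O(1/N)$ term plus a martingale difference of size $1/N$. Solving \eqref{rec} and applying the martingale central limit theorem shows that all limits of $W-Ng_s$ are Gaussian. The Helffer--Sj\"ostrand integral is approximated in $L^2$ by finite sums, uniformly in $N$, which gives the last claim.
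\end{proof}

\begin{lemma}\label{outliers}
There is $\epsilon_0>0$ such that, with overwhelming probability, each level $n\in[N,N_*]$ lies within $N^{-\epsilon_0}$ of $J_{n/N}$.
\end{lemma}

\begin{proof}
For $\lambda\in\mathbb R^n$ let $\langle\lambda\rangle=\sum\gamma_j\lambda_j/\sum\gamma_j$, with fresh Gamma variables, and let $\mathcal I_\lambda(t)=\E_\gamma e^{t\langle\lambda\rangle}$. For $z>\max\lambda$, the variable $\kappa\sum\gamma_j/(z-\lambda_j)$ has density
\begin{equation}\label{dens}
\mathfrak p(t)=P(z)^\kappa e^{-zt}\,t^{\kappa n-1}\mathcal I_\lambda(t)/\Gamma(\kappa n).
\end{equation}
So $P^{-\kappa}$ is the Laplace transform of $t^{\kappa n-1}\mathcal I_\lambda(t)/\Gamma(\kappa n)$. For $\alpha\le0$, $\E(PQ)^{-\kappa}$ is the transform of the same function times $(t/\kappa-N\alpha)^{-\kappa}$. The leading coefficient of $PQ$ is independent of its roots. Comparing transforms, a corner preserves the law of $\langle\lambda\rangle$, and an addition with $a<0$ adds to it an independent copy of $a\gamma/N$. By reflection the same holds for $a>0$. Hence at level $n$
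\begin{equation}\label{mart}
\E\,\mathcal I_\lambda(\kappa N\theta)=\mathcal I_\ell(\kappa N\theta)\prod_t(1-a_t\theta)^{-\kappa}\qquad\text{if all }a_t\theta<1 .
\end{equation}

For a measure $\mu$ of mass $s$ put $\Lambda(\theta,z;\mu)=\theta z-\int\log(z-y)\mu(dy)+s\log(s/\theta)-s$. By \eqref{dens} and Stirling's formula, at $t=\kappa N\theta$ with $\theta\asymp1$,
\begin{equation}\label{stir}
\log\mathcal I_\lambda(t)=\kappa N\Lambda\Big(\theta,z;\frac1N\sum\delta_{\lambda_j}\Big)+\log\mathfrak p(t)+O(\log N).
\end{equation}
When $z=z(\theta)$ inverts the Stieltjes transform of $\mu$, differentiation shows that $\Lambda=\int_0^\theta(z(\theta')-s/\theta')\,d\theta'$.

Let $E$ be the right end of $J_s$, let $\omega$ be its preimage, and take $\theta=g_s(E)=g_0(\omega)$. All $a_t\theta$ are below $1$, since $\omega$ lies to the right of $I$. Apply \eqref{stir} to $\ell$ with $z=\omega$. There $\mathfrak p(t)\le C$, because $\log\mathfrak p$ has bounded derivative near $t$. With \eqref{zmap} and \eqref{mart} we obtain
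\begin{equation}\label{upper}
\log\E\,\mathcal I_\lambda(t)\le\kappa N\Lambda(\theta,E;\rho_s)+O(\log N).
\end{equation}

Suppose that $\max\lambda\ge x=E+d$, with $d=N^{-\epsilon_0}$. Lower the largest point to $x-1/N$ and each other point to $\min(\lambda_j,E)$. This decreases $\mathcal I_\lambda(t)$. We apply \eqref{stir} to the lowered points, with $z=x$.

With overwhelming probability, at most $\sqrt N$ points lie outside a fixed interval, and none exceeds $N^2$ in modulus. By Lemma \ref{global} and mollification, the sums of $\log(x-\cdot)$ and $1/(x-\cdot)$ over the lowered points other than the largest then equal $N$ times their integrals against $\rho_s$, up to $N^{1-1/C}d^{-2}$. Take $\epsilon_0$ small. The contribution of these points to the variable in \eqref{dens} has mean at most $t-N\sqrt d/C$ and variance at most $CN/d^2$. It therefore lies in $[0,t-1]$ with probability at least $1/2$. The contribution $\kappa N\gamma$ of the largest point has density at least $N^{-C}$ on $[1,t]$. Thus $\mathfrak p(t)\ge N^{-C}$.

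Finally $\Lambda(\theta,x;\rho_s)-\Lambda(\theta,E;\rho_s)=\int_E^x(\theta-g_s)\ge d^{3/2}/C$. So $\log\mathcal I_\lambda(t)$ exceeds the right-hand side of \eqref{upper} by $Nd^{3/2}/C$, and Markov's inequality concludes. The lower edge is treated by reflection.
\end{proof}

Our density need not be smooth a priori, so we first regularise it. Condition on the overwhelming event that level $N_*$ lies in $U$. Move its $j$-th smallest point by $N^{-B}(3j+\vartheta_j)$, where the $\vartheta_j$ are independent with density proportional to $(1-x^2)_+^8$. The constant $B\ge4$ will be chosen later. Then continue with the same Gamma variables.

A compression is $1$-Lipschitz in the supremum norm, so all later points move by at most $CN^{1-B}$. Lemmas \ref{global} and \ref{outliers} therefore still hold, and by interlacing all points are now bounded by $C$. Level $N_*$ has a density $\mathcal V^\beta f_{N_*}$, where $f_{N_*}$ is symmetric, of class $C^1_c$, and satisfies $\E|\nabla\log f_{N_*}|^4\le N^{CB}$. We shall see that each level $n$ inherits such a density $\mathcal V^\beta f_n$. Define
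\[
\delta_i=\frac1{\kappa N}\,\partial_i\log f_n(\lambda)+v_{n/N}(\lambda_i),\qquad D_n=\E\sum_{i\le n}\delta_i^2 .
\]
The next estimate is the central step.

\begin{lemma}\label{score}
For the regularised process, $D_N+D_{N+1}\le C/N$.
\end{lemma}

\begin{proof}
Let $\lambda'$ be level $n+1$ and $\lambda$ level $n$. In this proof $s=(n+1)/N$, and $W,g,v,p$ refer to level $n+1$. The weights $w_j=\gamma_j/\sum\gamma_k$ are Dirichlet and independent of $\lambda'$. Define $b_1,\dots,b_n>0$ and $b_0$ by
\[
R(z)=\sum_j\frac{w_j}{z-\lambda_j'}=\frac{\prod_i(z-\lambda_i)}{\prod_j(z-\lambda_j')}=\Big(z-b_0-\sum_i\frac{b_i^2}{z-\lambda_i}\Big)^{-1},\qquad
\bH=\begin{pmatrix}\diag(\lambda)&b\\ b^\top&b_0\end{pmatrix}.
\]
The real matrix $\bH$ has eigenvalues $\lambda_j'$, and the last basis vector $e$ has spectral weights $w_j$. Its resolvent $\bG=(z-\bH)^{-1}$ satisfies
\begin{equation}\label{schur}
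(\bG e)_i=\frac{b_iR}{z-\lambda_i},\qquad \bG_0:=\diag\Big(\frac1{z-\lambda_1},\dots,\frac1{z-\lambda_n},0\Big)=\bG-\frac{\bG ee^\top\bG}{R}.
\end{equation}

Given $\lambda'$, the corner has the Dixon--Anderson density on the interlacing set \cite{FR}:
\begin{equation}\label{DA}
\text{const}\cdot\mathcal V(\lambda)\,\mathcal V(\lambda')^{1-\beta}\prod_{i,j}|\lambda_i-\lambda_j'|^{\kappa-1}.
\end{equation}
We have $\prod b_i^2=\prod|\lambda_i-\lambda_j'|/\mathcal V(\lambda)^2$. By Cauchy's determinant, the Jacobian of $\lambda'\mapsto(b_1^2,\dots,b_n^2,b_0)$ is $\mathcal V(\lambda')/\mathcal V(\lambda)$. So $(\lambda,b,b_0)$ has density proportional to
\begin{equation}\label{joint}
\mathcal V(\lambda)^\beta\,f_{n+1}(\bH)\prod_{i=1}^n b_i^{\beta-1},
\end{equation}
where $f_{n+1}$ is viewed as a $C^1$ function of a symmetric matrix through its spectrum. Integrating over $(b,b_0)$ shows that $f_n$ is symmetric and $C_c^1$.

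Put $\bPhi=(\kappa N)^{-1}\nabla\log f_{n+1}(\bH)$, $\bD=\bPhi+v(\bH)$ and $u=\bD e$. The matrix $\bD$ commutes with $\bH$, and its eigenvalues are the numbers $\delta_j'$ of level $n+1$. With $\|\cdot\|$ the Frobenius norm,
\[
\E\|\bD\|^2=D_{n+1},\qquad \E|u|^2=\E\sum w_j\delta_j'^2=\frac{D_{n+1}}{n+1}.
\]
Write $\E_\lambda$ for the expectation given $\lambda$. Formula \eqref{joint} yields three exact identities:
\begin{gather}
\frac1{\kappa N}\,\partial_i\log f_n=\E_\lambda\bPhi_{ii},\label{I1}\\
\E_\lambda\Big[\frac\psi N+\frac{b_i^2}{\kappa N}\frac{\partial\psi}{\partial(b_i^2)}+\psi\,b_i(\bPhi e)_i\Big]=0,\label{I2}\\
\E_\lambda S(z)=0,\qquad S(z)=\frac{RW}N+\frac{(1-1/\kappa)R'}N+e^\top\bG\bPhi e .\label{I3}
\end{gather}
The first is differentiation under the integral. By Jensen's inequality it propagates the bound $\E\|\bPhi\|^4\le N^{CB}$ to all levels. The second is integration by parts along $\psi b_i\partial_{b_i}$, for a $C^1$ function $\psi$.

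For the third, take $z$ non-real and integrate by parts along $\dot b_i=b_iR/(2(z-\lambda_i))$, $\dot b_0=R$. This field is $\dot\bH=\frac12(\bG ee^\top+ee^\top\bG)$. Its divergence for the weight $\prod b_i^{\beta-1}$ is $\kappa R\sum_i(z-\lambda_i)^{-1}-R'$, and $\sum_i(z-\lambda_i)^{-1}=W+R'/R$.

\smallskip
\emph{Step 1.} We claim that
\begin{equation}\label{repr}
\delta_i=\E_\lambda\big[\bD_{ii}+\psi_ib_iu_i+\varepsilon_i\big],\qquad|\psi_i|\le C,\qquad \E|\varepsilon|^2\le\frac{CD_{n+1}}{N^2}+\frac C{N^3}.
\end{equation}
When $\lambda'$ lies in $U$, define $K$ and $Z$ by
\[
K(x)=\sum_jw_j\,v[x,\lambda_j']=\frac{p(x)}s\,\big(1+Z(x)\big).
\]
Inside $\mathcal C$ we have $K(x)=\oint_{\mathcal C}\frac{v(z)R(z)}{z-x}\frac{dz}{2\pi i}$. On the event that $\lambda'$ lies in $U$, Lemma \ref{global} gives $W-Ng=O(1)$ and $R-g/s=O(N^{-1/2})$ on $\mathcal C$, in every $L^r$. By \eqref{ids}, the suprema of $Z$ and $Z'$ on $U$ are $O(N^{-1/2})$ in every $L^r$.

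Throughout this step we insert a smooth cutoff $\chi=\prod_j\chi_1(\lambda_j')\prod_i\chi_2(Z(\lambda_i))$. Here $\chi_1$ is supported in $U$ and equals $1$ near $J_s$, while $\chi_2$ is supported in $[-\frac12,\frac12]$ and equals $1$ near $0$. With this cutoff \eqref{I3} may be used on all of $\mathcal C$. The terms containing $1-\chi$ or $\nabla\chi$ are polynomially bounded and vanish with overwhelming probability. We put them in $\varepsilon$ and omit $\chi$ from the notation.

By \eqref{schur},
\[
\bPhi_{ii}=\bD_{ii}-v(\lambda_i)-b_i^2K'(\lambda_i),\qquad(\bPhi e)_i=u_i-b_iK(\lambda_i).
\]
With $\psi=\varphi/K(\lambda_i)$, identity \eqref{I2} becomes
\[
\E_\lambda[b_i^2\varphi]=\E_\lambda\Big[\frac\psi N+\frac{b_i^2}{\kappa N}\frac{\partial\psi}{\partial(b_i^2)}+\psi b_iu_i\Big].
\]
Since $\partial R/\partial(b_i^2)=R^2/(z-\lambda_i)$, all derivatives of $K(\lambda_i)$ and $K'(\lambda_i)$ in $b_i^2$ are bounded. Apply the identity with $\varphi=K'(\lambda_i)$, and apply it once more to the resulting middle term. By \eqref{ids}, $v_{n/N}-v=p'/(Np)+O(N^{-2})$. So \eqref{I1} gives, with bounded $\psi_i$,
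\[
\delta_i=\E_\lambda\Big[\bD_{ii}+\psi_ib_iu_i-\frac1N\,\frac{Z'(\lambda_i)}{1+Z(\lambda_i)}+O(N^{-2})\Big].
\]

Replacing $Z'/(1+Z)$ by $Z'$ costs another $O(N^{-2})$ in $L^2$. It remains to estimate $\E_\lambda Z'(\lambda_i)$. We have $e^\top\bG v(\bH)e=vR-K$ and $g-v=-p/g$. Hence, on $\mathcal C$,
\[
\frac Sp=\frac Kp-\frac Rg+O\Big(|u|+\frac{1+|W-Ng|}N\Big).
\]
The function $K/p$ is analytic inside $\mathcal C$, and $R/g$ is analytic and bounded outside. Integration against $(z-\lambda_i)^{-2}dz/2\pi i$ therefore removes $R/g$ and leaves $Z'(\lambda_i)/s$. By \eqref{I3},
\[
|\E_\lambda Z'(\lambda_i)|\le C\,\E_\lambda\Big[|u|+\frac1N\oint_{\mathcal C}(1+|W-Ng|)\,|dz|\Big].
\]
Dividing by $N$, squaring and summing over $i$ proves \eqref{repr}.

\smallskip
\emph{Step 2.} Let $\bD^\circ$ be the off-diagonal part of $\bD$, which is lost in \eqref{repr}. We show that it is large unless $\delta'$ varies slowly. Let $N^{-\epsilon_1}\le\eta\le\eta_*$, where $\epsilon_1\le\epsilon_0$ and $\eta_*$ are small constants. Take $z=E+i\eta$, and integrate over $E$ in a fixed interval containing a unit neighbourhood of $U$. Put
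\[
\pi_E(x)=\frac\eta{(x-E)^2+\eta^2},\qquad m(E)=\frac1{n+1}\sum_j\pi_E(\lambda_j')\delta_j' .
\]
Since $\bG_0$ is diagonal, $\int\|[\bD,\bG_0]\|^2dE\le4\pi\eta^{-1}\|\bD^\circ\|^2$. On the other hand $\bD$ commutes with $\bG$, so \eqref{schur} gives
\[
\|[\bD,\bG_0]\|^2=\frac1{\eta^2|R|^2}\sum_{j,k}w_jw_k\,\pi_E(\lambda_j')\pi_E(\lambda_k')(\delta_j'-\delta_k')^2 .
\]

With overwhelming probability, $|W/N-g|\le\eta$ for all $E$, and $\lambda'$ lies within $\eta$ of $J_s$. Fix such a $\lambda'$. Then $|R|\le C$ with probability $1-o(1)$ by Chebyshev's inequality, so $\E[w_jw_k|R|^{-2}\mid\lambda']\ge1/(CN^2)$. The square-root behaviour of $\rho_s$ gives $\sum_k\pi_E(\lambda_k')\ge N\sqrt\eta/C$ whenever $E$ is within $\eta$ of some $\lambda_j'$. Expand the square and integrate over $E$. The exceptional event is controlled by the fourth moment of $\bPhi$. For a constant $A$ we get
\begin{equation}\label{diss}
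\E\|\bD^\circ\|^2\ge\frac{D_{n+1}}{CN\sqrt\eta}-\frac A\eta\,\E\int m^2\,dE-N^{-3}.
\end{equation}

\smallskip
\emph{Step 3.} To handle the slowly varying part, we subtract from \eqref{repr} the vector
\[
\mathsf c_i=\frac A{N\eta}\int\pi_E(\lambda_i)\,\widetilde m(E)\,dE,\qquad \widetilde m(E)=-\Im S(E+i\eta).
\]
This is allowed, since $\E_\lambda\mathsf c_i=0$ by \eqref{I3}. Write $S=e^\top\bG u+S_0$. The term $S_0$ is linear in $w$ with coefficients $O(\eta^{-2})$, and
\[
(n+1)\,\E[S_0\mid\lambda']=\frac{W^2}N+\frac{(1-1/\kappa)W'}N-\sum_j\frac{v(\lambda_j')}{z-\lambda_j'} .
\]
By \eqref{ids} and Lemma \ref{global}, the right-hand side is $O(\eta^{-C})$ in $L^2$. Consequently
\[
\E[\widetilde m\mid\lambda']=m+O_{L^2}(\eta^{-C}/N),\qquad \E\,\widetilde m^2\le C\eta^{-C}(1+D_{n+1})/N .
\]

Let $\mathsf d=(\bD_{ii})_{i\le n}$. By \eqref{schur} and $|R|\ge\eta/C$,
\[
\sum_i\pi_E(\lambda_i)\mathsf d_i=-\Im\operatorname{Tr}(\bG_0\bD)=(n+1)\,m(E)+O(\eta^{-3}|u|).
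\]
Since $\E\,m\widetilde m\ge\frac12\E\,m^2-C\eta^{-C}N^{-2}$, we obtain
\begin{equation}\label{low}
\E\big[-2\,\mathsf d\cdot\mathsf c+3|\mathsf c|^2\big]\le-\frac A\eta\,\E\int m^2\,dE+\frac{C\eta^{-C}(1+D_{n+1})}{N^2}.
\end{equation}

\smallskip
\emph{Step 4.} Put $\mathsf t_i=\psi_ib_iu_i$. By \eqref{repr} and Jensen's inequality,
\[
D_n\le\E\big[|\mathsf d|^2+2\,\mathsf d\cdot(\mathsf t-\mathsf c+\varepsilon)+3|\mathsf t|^2+3|\mathsf c|^2+3|\varepsilon|^2\big].
\]
We have $|\mathsf d|^2\le\|\bD\|^2-\|\bD^\circ\|^2$, $|\mathsf t|\le C|u|$ and $2\,\mathsf d\cdot\varepsilon\le\|\bD\|^2/N+N|\varepsilon|^2$.

For the term $\mathsf d\cdot\mathsf t$, regard $b$ as the vector $(\bH-b_0)e$. Then $\bD b=(\bH-b_0)u$. The vector $(\bD_{ii}b_i)_i=\bD b-\bD^\circ b$ thus has norm at most $C(|u|+\|\bD^\circ\|)$, and
\[
2\,\mathsf d\cdot\mathsf t\le C|u|^2+\tfrac12\|\bD^\circ\|^2 .
\]

Now add \eqref{diss} and \eqref{low}. If $\epsilon_1$ and $\eta_*$ are small, the numbers $x_n=ND_n$ satisfy, for a fixed $k$,
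\[
x_n\le\Big(1-\frac1{CN\sqrt\eta}\Big)x_{n+1}+\frac{\eta^{-k}}N,\qquad N^{-\epsilon_1}\le\eta\le\eta_* .
\]
Choose the admissible $\eta$ closest to $x_{n+1}^{-1/k}$. Initially $x_{N_*}\le N^{CB}$. While $x_{n+1}>N^{k\epsilon_1}$, each step multiplies it by at most $1-N^{\epsilon_1/2-1}/C$, so this phase lasts $o(N)$ steps. While $\eta_*^{-k}\le x_{n+1}\le N^{k\epsilon_1}$, the quantity $x^{-1/2k}$ increases by at least $1/(CN)$ per step. Once $x$ is below $\eta_*^{-k}$, it never exceeds $\eta_*^{-k}+1$. There are about $\epsilon N$ steps in all, so $x_{N+1}$ and $x_N$ are at most $C$.
\end{proof}

Lemma \ref{score} also allows us to remove the regularisation. At level $N+1$, integrate by parts along the field $\psi_i=\sum_j\tanh(N^4(\lambda_i-\lambda_j))$. The contribution of $\mathcal V^\beta$ is non-negative, because the $\psi_i$ are ordered like the $\lambda_i$. Therefore
\[
\E\sum_i\partial_i\psi_i\le\E\,|\psi|\,|\nabla\log f_{N+1}|\le CN^3 .
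\]
So all gaps at this level exceed $N^{-4}$, with probability $1-O(1/N)$.

In the last corner, $\min w_j\ge N^{-C}$ with probability $1-o(1)$. The equation $R(\lambda_i)=0$ then forces $|\lambda_i-\lambda_j'|\ge N^{-C_1}$ for all $i,j$, where $C_1\ge4$ depends only on $\beta$. At such configurations, moving $\lambda'$ by $CN^{1-B}$ multiplies the density \eqref{DA} by $1+O(N^{3+C_1-B})$. We choose $B=C_1+4$. The true and regularised laws of level $N$ then differ by $o(1)$ in total variation.

The next lemma turns a bound on Fisher information into a description of the law.

\begin{lemma}\label{compact}
Let $u_N\in C_c^1(\mathbb R^N)$ be symmetric, with $\int u_N^2\,d\mathbb G_N\to1$ and $\int|\nabla u_N|^2d\mathbb G_N\le CN$. Along a subsequence, there is a probability density $L$ with respect to $\nu_0$ such that $\cX$ converges to $L\nu_0$ under $u_N^2\mathbb G_N$, and \eqref{TV} holds for these measures.
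\end{lemma}

\begin{proof}
The generator of the Dirichlet form of $\mathbb G_N$ is
\[
\sum_i\partial_i^2+\beta\sum_{i<j}\frac{\partial_i-\partial_j}{y_i-y_j}-\kappa N\sum_iy_i\partial_i .
\]
On symmetric polynomials the first two terms lower the degree. The symmetric orthogonal polynomials of degree $j$ are therefore eigenfunctions with eigenvalue $-\kappa Nj$, and together they are complete among symmetric functions \cite{BF}. Integration by parts against $u_N$ is valid for all $\beta>0$, since $\mathcal V^\beta\in W^{1,1}_{\rm loc}$. Let $\Pi_m$ be the projection on degrees at most $m$. Bessel's inequality for the gradients gives
\[
\|u_N-\Pi_mu_N\|_2^2\le\frac1{\kappa Nm}\int|\nabla u_N|^2d\mathbb G_N\le\frac Cm .
\]

Now $\Pi_mu_N$ is a polynomial of degree at most $m$ in $\cX_1,\dots,\cX_m$. Its coefficients are bounded, because the Gram matrix of the monomials has a non-degenerate limit. Along a diagonal subsequence it converges to a polynomial $\varpi_m$ for each $m$. The $\varpi_m$ form a Cauchy sequence in $L^2(\nu_0)$. Let $L$ be the square of their limit. Then
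\[
\limsup_N\int|u_N^2-\varpi_m(\cX)^2|\,d\mathbb G_N\le C/\sqrt m .
\]
Letting $N\to\infty$ and then $m\to\infty$ proves both claims.
\end{proof}

\begin{proof}[Proof of the Theorem]
For the regularised process, the density of $y=\zeta^{-1}(\lambda)$ with respect to $\mathbb G_N$ is
\begin{equation}\label{F}
F(y)=\text{const}\cdot f_N(\lambda)\prod_{i<j}\zeta[y_i,y_j]^\beta\prod_i\zeta'(y_i)\,e^{\kappa Ny_i^2/2}.
\end{equation}
Taking principal values on $[-2,2]$ and continuing analytically gives
\[
2\int\partial_x\log\zeta[x,y]\,\rho_{\rm sc}(y)\,dy=\zeta'(x)\,v_1(\zeta(x))-x .
\]
So the terms of order $N$ cancel in $\partial_i\log F$. When all points lie in $U$, we are left with
\begin{equation}\label{gradF}
\partial_i\log F=\kappa N\zeta'(y_i)\,\delta_i+\beta\,\mathcal Y(y_i)+O(1),
\end{equation}
where $\mathcal Y(x)=\sum_j\partial_x\log\zeta[x,y_j]-N\int\partial_x\log\zeta[x,y]\rho_{\rm sc}(y)\,dy$. Lemma \ref{global}, applied to $\mathcal Y$ and $\mathcal Y'$, bounds $\sup|\mathcal Y|$ in $L^2$ on this event.

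By Lemma \ref{score}, the functions $u_N=(F+1/N)^{1/2}\prod_i\chi_1(\lambda_i)$ satisfy the hypotheses of Lemma \ref{compact}. Also $\|\mathbb P_N-u_N^2\mathbb G_N\|\to0$, which proves \eqref{TV}. The limit $L\nu_0$ is Gaussian by Lemma \ref{global}. Two Gaussian measures are equivalent or singular (Feldman--H\'ajek), so $L>0$ almost surely. This proves (b).

By \eqref{TV}, the densities $u_N^2$ are uniformly integrable under $\mathbb G_N$ and converge in law to $L>0$. This gives contiguity in both directions along the subsequence. Since every subsequence has such a further subsequence, (a) follows.

For (c), let $\mathcal S_N$ be one of the local statistics, written in the variables $y_i$. This is equivalent to the stated form because $\zeta$ is smooth. Under $\mathbb G_N$ it converges to the stated limit $\mathcal S$, by \cite{RRV} at the edges and by \cite{VV} along any sequence of bulk energies. Pass to a subsequence along which $(\mathcal S_N,\cX)$ converges jointly. By (b), the expectation of a bounded continuous $\varphi(\mathcal S_N)$ under $\mathbb P_N$ tends to $\E[\varphi(\mathcal S)L(\cX)]$. It suffices to prove that $\mathcal S$ and $\cX$ are independent.

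Let $\psi\in C_c^\infty$ agree with a polynomial on $[-3,3]$. Move the points of $\mathbb G_N$ by the inverse of $y\mapsto y+\psi(y)/N$. This does not change the limit of $\mathcal S_N$. The new density is of the form \eqref{F}, with $\partial_i\log F=O(1)$, so Lemma \ref{compact} applies after a cutoff. The limit of $\cX_j$ is shifted by $-\int jy^{j-1}\psi\rho_{\rm sc}$.

Under $\nu_0$, the covariance of $\cX_j$ with the linear statistic of the Chebyshev polynomial $T_k(y/2)$ is $\beta^{-1}\int jy^{j-1}U_{k-1}(y/2)\rho_{\rm sc}$ \cite{Jo}. As $\psi$ varies, the limiting densities are therefore all the functions $e^{t\cdot\cX}/\E e^{t\cdot\cX}$ with $t$ finitely supported. Hence $\E[\varphi(\mathcal S)e^{t\cdot\cX}]=\E\varphi(\mathcal S)\,\E e^{t\cdot\cX}$ for all such $t$, which is the required independence.
\end{proof}

Condition \eqref{onecut} only becomes weaker as $\tau$ decreases, and it is easy to check in the cases of interest.

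\begin{enumerate}
\item For $\beta$-additions of Laguerre ensembles, take $\ell=0$ and $N_0=2N$. The condition reads
\[
\frac1N\sum_t\frac{a_t^2}{(u-a_t)^2+\tau^2/4}\ge1
\]
for all $u$ in the convex hull of $0$ and the weights. The weights may have either sign and any multiplicities.

\item For $\mathbf F$ with $|c|<1$, put $a_\pm=q(c\pm1)/2$. The minimum of $\sum_\pm a_\pm^2/(u-a_\pm)^2$ over $[a_-,a_+]$ is
\[
q_*(c)=\tfrac14\big[(1+c)^{2/3}+(1-c)^{2/3}\big]^3 .
\]
So the Theorem applies, for every $\beta>0$, to each fixed $0<q<q_*(c)$. This includes all $q\le1$, and in particular the tetilla law $q=1$, $c=0$. For $c=0$ it covers the whole range below $q=2$, where \cite{BP} found a singularity at the origin. The cases $c=\pm1$, $q<1$ are Laguerre ensembles.

\item Fix $q=N/T<q_*(c)$, and let $\mathbb Q_N$ be the gas \eqref{gas} on a small neighbourhood of the support, with $V'=v_1$. On the support this is the potential $V'=2\Re G$ of \cite{BP}. It is analytic, one-cut and off-critical, with equilibrium density $\rho$. By \cite{BG}, outliers are exponentially unlikely, and centred analytic linear statistics are bounded in $L^2$ and asymptotically Gaussian. Formula \eqref{gradF} holds with $\delta=0$, so the proof of (a) applies to $\mathbb Q_N$. Hence $\mathbb Q_N$ and the eigenvalue law of $\mathbf F$ are mutually contiguous.

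They are not asymptotically equal in general. The limiting variance of $\sum\lambda_i$ is $q(1+c^2)/(2\kappa)$ for $\mathbf F$, and $(E_+-E_-)^2/(16\kappa)$ under $\mathbb Q_N$. For the tetilla law these are $1/(2\kappa)$ and $(11+5\sqrt5)/(32\kappa)\approx0.69/\kappa$.

\item For $\beta$-corners, take $M=0$ and let $N/N_0$ tend to a limit in $(0,1)$. Suppose that the $\ell_j$ lie in a fixed compact interval, and that their empirical law converges to a density bounded above and below on it. For large $N$ and $u\in I$ we have $|\Im g_0(u+i\tau)|\gtrsim1$ and $|g_0(u+i\tau)|\lesssim\log(1/\tau)$. So \eqref{onecut} holds for small $\tau$, whatever the limit of $N/N_0$.

For an arbitrary bounded top row, $\sigma_1$ has mass $(1-1/s_0)\operatorname{Var}(\ell)$, where $\operatorname{Var}(\ell)$ is the empirical variance. The condition then holds as soon as $N_0/N\ge1+(|I|^2+\tau^2)/\operatorname{Var}(\ell)$. Neither case requires any assumption on the spacings of the top row.
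\end{enumerate}

To sum up, under the one-cut condition \eqref{onecut} and for every $\beta>0$, signed Wishart ensembles and macroscopic corners are smooth images of the Gaussian $\beta$-ensemble, up to a reweighting through linear statistics. They share its local limits and all the properties that it has with probability tending to one. The argument uses the analyticity of $2\Re g$ along the whole support, and Lemma \ref{outliers} controls only the two outer edges. We make no claim about densities with several cuts or a singular point, which for $\mathbf F$ is the range $q\ge q_*(c)$.

\end{document}
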